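# A Short Proof of the Propensity-Independent Generalization Bound for Offline Recommender Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saito bounded the ideal loss of a rating predictor in terms of its loss on missing-not-at-random feedback and an empirical divergence between two observation patterns. The proof follows the usual plan in domain adaptation: establish a population bound, estimate the training loss uniformly over hypotheses, and estimate the divergence uniformly over pairs of hypotheses. We show that a single deterministic inequality, followed by Hoeffding's inequality, can replace all three steps. The resulting proof takes a few lines, holds for all hypotheses simultaneously, and gives a smaller confidence term. When the two observation patterns are independent, the same inequality yields a bound with no complexity term, for an arbitrary hypothesis class.

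## 1 Introduction

A recommender is trained on the ratings that users choose to reveal, but it is judged on all user–item pairs. Because the revealed ratings are missing-not-at-random (MNAR), the training loss can misrepresent the loss of interest. Inverse propensity weighting corrects this when the observation probabilities are known [12]. Saito [10, Theorem 1] gave an alternative guarantee, whose empirical terms require no propensities. It compares the MNAR observations with an unlabeled missing-completely-at-random (MCAR) sample, using the $\mathcal H\Delta\mathcal H$-divergence of domain adaptation [2, 8].

The existing proof first compares the two *distributions*. Most of its work then goes into replacing the population loss and the population divergence by their empirical versions. Neither of these two population quantities appears in the theorem.

In this study, we compare the MCAR *distribution* directly with the MNAR *sample*. As in Ben-David et al. [2, 3], the comparison uses the triangle inequality through the best joint hypothesis. However, the empirical loss is now present from the start, and the empirical divergence enters through its definition alone. Neither of them has to be shown to converge.

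Our contributions are the following.

- We prove the main theorem of [10], with a smaller confidence term, from one deterministic inequality and Hoeffding's inequality. None of the three lemmas of [10] is invoked.
- For independent MCAR and MNAR samples, we reduce the probabilistic part to two tail bounds. This removes the size of the hypothesis class from the theorem.
- We state the assumptions that the original proof uses but the original theorem leaves implicit, and we show that none of them can be dropped.

## 2 Preliminaries

This section fixes the setting and recalls the theorem to be proved.

### 2.1 Notation and Formulation

Let $\mathcal D$ be the finite set of user–item pairs, and let $N=|\mathcal D|$. All matrices are indexed by $\mathcal D$. The true rating matrix $R$ and the nonempty class $\mathcal H$ of predicted rating matrices are deterministic. The loss $\ell$ takes values in $[0,\Delta]$ and is applied to matrices entrywise. For $h\in\mathcal H$, we write $e_h=\ell(R,h)$.

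An *observation matrix* is a random matrix with entries in $\{0,1\}$, and its *propensity matrix* is its mean. With $M>0$ denoting the deterministic sample size parameter, we abbreviate the notation of [10] as

$$
S=\boldsymbol O_{\rm MNAR},\qquad P=\mathbb E[S],\qquad T=\boldsymbol O_{\rm MCAR},\qquad Q=\mathbb E[T],\qquad Q_{u,i}=M/N .
$$

Every loss below is a value of the bilinear form

$$
\langle W,f\rangle=\frac1M\sum_{(u,i)\in\mathcal D}W_{u,i}f_{u,i}.
$$

**Definition 1.** (Losses and divergence [10]) The ideal loss, the naive loss, the best joint loss, and the empirical divergence are

$$
\mathcal L_{\rm ideal}(h)=\langle Q,e_h\rangle,\qquad
\widehat{\mathcal L}_{\rm naive}(h\mid S)=\langle S,e_h\rangle,\qquad
\lambda=\inf_{h\in\mathcal H}\langle P+Q,e_h\rangle,
$$

$$
d_{\mathcal H\Delta\mathcal H}(T,S)=\sup_{h,h'\in\mathcal H}\bigl|\langle T-S,\ell(h,h')\rangle\bigr| .
$$

### 2.2 Standing Assumptions

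**Loss.** The loss is symmetric and satisfies the triangle inequality. In [10], the triangle inequality is a hypothesis of Lemma 3, on which the main theorem rests. Symmetry is used tacitly in the proof of that lemma.

**Sampling.** The tail bounds in [10] are those for independent entries, but the paper also stipulates that each observation matrix has exactly $M$ ones. We cover both readings by assuming that the entries *within* each observation matrix are *negatively associated*. This means that any two coordinatewise nondecreasing functions of disjoint sets of entries have nonpositive covariance. Independent entries have this property. So do independent Bernoulli variables conditioned on their sum ([6, Theorem 2.8]; see also [4, Theorem 3]). A reader interested only in independent entries can ignore this generality.

Unless stated otherwise, the dependence *between* $S$ and $T$ is arbitrary.

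### 2.3 Existing Bound

Theorem 1 of [10] asserts that, for finite $\mathcal H$, $h\in\mathcal H$, and $\delta\in(0,1)$, with probability at least $1-\delta$,

$$
\begin{aligned}
\mathcal L_{\rm ideal}(h)\le{}&\widehat{\mathcal L}_{\rm naive}(h\mid S)+d_{\mathcal H\Delta\mathcal H}(T,S)+\lambda\\
&+\frac{\Delta}{M}\left(\sqrt{\frac N2\log\frac{4|\mathcal H|}{\delta}}+\sqrt{2N\log\frac{8|\mathcal H|^2}{\delta}}\right).
\end{aligned}\tag{1}
$$

The first square root comes from estimating the MNAR loss, and the second from estimating the divergence. The original argument gives Eq. (1) for all $h$ on a single event, and we prove this simultaneous form.

## 3 Proposed Proof

We state the results here and prove them in the supplementary materials. The whole proof of the main theorem is Section A.2.

### 3.1 Theoretical Bound

The only probabilistic tool is the classical tail bound for one weighted sum.

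**Lemma 1.** (Hoeffding's inequality [5]) Let $O$ be an observation matrix with negatively associated entries, let $f\in[0,\Delta]^{\mathcal D}$ be deterministic, and let $\alpha\in(0,1)$. Each of the two random variables $\pm\langle O-\mathbb E[O],f\rangle$ exceeds

$$
\varepsilon(\alpha)=\frac\Delta M\sqrt{\frac N2\log\frac1\alpha}
$$

with probability at most $\alpha$.

**Theorem 1.** (Propensity-independent bound) Let $\mathcal H$ be finite and $\delta\in(0,1)$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies

$$
\mathcal L_{\rm ideal}(h)\le\widehat{\mathcal L}_{\rm naive}(h\mid S)+d_{\mathcal H\Delta\mathcal H}(T,S)+\lambda+\frac\Delta M\sqrt{2N\log\frac{|\mathcal H|+1}{\delta}} .\tag{2}
$$

Since $|\mathcal H|+1\le 8|\mathcal H|^2$, Eq. (2) implies Eq. (1), even after the first square root in Eq. (1) is deleted.

The idea is to measure each hypothesis against the best joint hypothesis $h^*$ in place of the true ratings. In the gap $\langle Q-S,e_h\rangle$, this substitution costs at most $\langle Q+S,e_{h^*}\rangle$, which is a single random variable with mean $\lambda$. Once $Q$ is replaced by its sample $T$, what remains is one of the terms in the supremum defining the empirical divergence.

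### 3.2 Independent Observations

The MCAR sample needs no ratings, so it can be drawn independently of the logged data. In that case, even the union bound over $\mathcal H$ is unnecessary.

**Theorem 2.** (Bound without a complexity term) Let $S$ and $T$ be independent, let $\mathcal H$ be finite or infinite, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies

$$
\mathcal L_{\rm ideal}(h)\le\widehat{\mathcal L}_{\rm naive}(h\mid S)+d_{\mathcal H\Delta\mathcal H}(T,S)+\lambda+\frac\Delta M\sqrt{2N\log\frac{2}{\delta}} .\tag{3}
$$

The hypothesis with the largest gap is determined by $S$, so $T$ serves as a hold-out sample for it. A rich class is still penalized, but only through the empirical divergence.

## 4 Evaluation

### 4.1 Comparison of the Proofs

Table 1 lists what each proof has to establish. All three use the triangle inequality through $h^*$, Hoeffding's inequality, and a union bound. No new tool replaces the steps that are removed.

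| | Proof in [10] | Theorem 1 | Theorem 2 |
|---|---|---|---|
| Intermediate bound with the population divergence | yes | no | no |
| Uniform convergence of the MNAR loss | yes | no | no |
| Convergence of the empirical divergence | yes | no | no |
| Tail events in the union bound | $2\lvert\mathcal H\rvert^2+\lvert\mathcal H\rvert$, two-sided | $\lvert\mathcal H\rvert+1$, one-sided | $2$, one-sided |
| Independence of $S$ and $T$ required | no | no | yes |

Table 1: Ingredients of the original proof and of the present proofs.

### 4.2 Role of the Assumptions

The next result shows that Section 2.2 supplies hypotheses that the original statement needs. It also shows that the dependence on $\mathcal H$ cannot be removed from the confidence term of Theorem 1.

**Proposition 1.** The guarantee in Eq. (1) fails in general if any one of the following is omitted: (a) the triangle inequality, (b) symmetry of the loss, (c) the restriction on dependence within the observation matrices. Moreover, (d) Theorem 2 fails in general if $S$ and $T$ may be dependent.

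In particular, the example for (a) shows that Eq. (1) does not extend to the squared error.

## 5 Related Work

### 5.1 Bounds for MNAR Recommendation

Schnabel et al. [12] analyzed propensity-weighted learning over finite classes by combining Hoeffding's inequality with a union bound. Saito [10] used the same technique to obtain Eq. (1), and that proof is the closest predecessor of ours. A later version of that paper, by Saito and Nomura [11], states a different bound with a hypothesis-dependent divergence and Rademacher complexities. Our results concern the theorem of [10].

### 5.2 Unsupervised Domain Adaptation

The term $\lambda$ and the triangle-inequality argument through its minimizer are due to Ben-David et al. [2, 3]. Mansour et al. [8] extended the divergence to general losses. Our deterministic step is this argument, which also underlies Lemma 3 of [10], applied to a different pair of weights. Kuroki et al. [7] and Zhang et al. [14] fix one of the two hypotheses in the divergence, and our proof likewise needs only pairs containing $h^*$. The finite-sample bounds in [2, 8, 14] pass through a population divergence and then estimate it uniformly, which is the step we avoid.

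Rosenfeld and Garg [9] also obtain a bound under distribution shift from Hoeffding's inequality alone. Their bound concerns one classifier and one critic evaluated on held-out data. It assumes that the critic's disagreement discrepancy dominates that of the true labels, and it does not give Eq. (1).

Evaluating the worst hypothesis for one sample on a second sample, as we do for Theorem 2, is the idea behind the symmetrization lemma of Vapnik and Chervonenkis [13]. In the absence of distribution shift, Bartlett et al. [1] showed that the maximal discrepancy between two half-samples can itself serve as a complexity penalty. Theorem 2 is a counterpart of that observation for two different missing mechanisms.

## 6 Conclusion

We proved the propensity-independent generalization bound by applying the triangle inequality between the MCAR distribution and the MNAR sample. This makes it unnecessary to estimate the divergence or to control the training loss uniformly, and it improves the confidence term. For independent samples, two tail bounds suffice for any hypothesis class. A remaining question is which hypothesis-dependent divergences admit a similar bound without a complexity term.

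# Supplementary Materials

## A Omitted Proofs

### A.1 Proof of Lemma 1

For independent entries, this is [5, Theorem 2]. We recall the standard argument to show that it also covers negative association (compare [4, Section 3.2]).

*Proof.* For a Bernoulli variable $B$ with mean $p$, let $\psi(s)=\log\mathbb E[e^{s(B-p)}]$. Then $\psi(0)=\psi'(0)=0$ and $\psi''(s)=q(1-q)\le 1/4$, where $q=pe^s/(1-p+pe^s)$. Hence $\psi(s)\le s^2/8$.

Let $Z=M\langle O-\mathbb E[O],f\rangle$. For every real $s$,

$$
\mathbb E[e^{sZ}]\le\prod_{x\in\mathcal D}\mathbb E\bigl[e^{sf_x(O_x-\mathbb E[O_x])}\bigr]\le e^{s^2N\Delta^2/8}.
$$

The first inequality follows from negative association by splitting off one factor at a time, since the factors are positive and all monotone in the same direction. For $t>0$, Markov's inequality with $s=\pm4t/(N\Delta^2)$ gives $\mathbb P(\pm Z>t)\le e^{-2t^2/(N\Delta^2)}$. Take $t=M\varepsilon(\alpha)$. □

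### A.2 Proof of Theorem 1

*Proof.* Fix $h^*\in\mathcal H$ attaining $\lambda$, and put $g_h=\ell(h,h^*)$. These matrices are deterministic. Symmetry and the triangle inequality give $|e_h-g_h|\le e_{h^*}$ entrywise. Since $Q$ and $S$ are nonnegative, every $h\in\mathcal H$ satisfies

$$
\begin{aligned}
\langle Q-S,e_h\rangle
&\le\langle Q-S,g_h\rangle+\langle Q+S,e_{h^*}\rangle\\
&=\underbrace{\langle T-S,g_h\rangle}_{\le\, d_{\mathcal H\Delta\mathcal H}(T,S)}
+\underbrace{\langle P+Q,e_{h^*}\rangle}_{=\,\lambda}
+\underbrace{\langle S-P,e_{h^*}\rangle}_{=:\,X}
+\underbrace{\langle Q-T,g_h\rangle}_{=:\,Y_h}.
\end{aligned}\tag{4}
$$

The left side is $\mathcal L_{\rm ideal}(h)-\widehat{\mathcal L}_{\rm naive}(h\mid S)$. Let $\alpha=\delta/(|\mathcal H|+1)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, none of the $|\mathcal H|+1$ variables $X$ and $Y_h$ exceeds $\varepsilon(\alpha)$. The last term of Eq. (2) equals $2\varepsilon(\alpha)$, so the theorem follows. □

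### A.3 Proof of Theorem 2

*Proof.* First let $\mathcal H$ be finite. For each value of $S$, fix a maximizer $\hat h=\hat h(S)$ of $\langle Q-S,e_h\rangle$. It suffices to bound Eq. (4) at $h=\hat h$.

Conditionally on $S$, the matrix $g_{\hat h}$ is fixed, and by independence $T$ keeps its distribution. Lemma 1 therefore gives $\mathbb P(Y_{\hat h}>\varepsilon(\delta/2))\le\delta/2$. It also gives $\mathbb P(X>\varepsilon(\delta/2))\le\delta/2$. Outside these two events, Eq. (3) holds for all $h$.

For infinite $\mathcal H$, fix $\eta>0$, and choose $h^*$ and $\hat h(S)$ within $\eta$ of the respective infimum and supremum. The same argument shows that, with probability at least $1-\delta$, Eq. (3) holds for all $h$ with $2\eta$ added to its right side. As $\eta\downarrow0$, these events decrease to the event claimed in the theorem. No measurability issue arises, because $(S,T)$ takes finitely many values. □

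### A.4 Proof of Proposition 1

*Proof.* Let $N$ be even and $M=N/2$, so that $Q\equiv1/2$. Fix $\delta=1/4$ and let $N\to\infty$. In each example, the confidence term of the bound in question tends to zero.

For (a)–(c), split $\mathcal D$ into halves $A$ and $B$. Set $R=2$ and $P=7/8$ on $A$, and set $R=1$ and $P=1/8$ on $B$.

In (a) and (b), all observation entries are independent, and $\mathcal H$ consists of the constant matrices $\mathbf 1,\mathbf 2,\mathbf 3$. Each $\ell(h,h')$ is then constant, so $d_{\mathcal H\Delta\mathcal H}(T,S)\le\Delta|\langle T-S,\mathbf 1\rangle|\to0$. Here and below, limits are in probability.

(a) Take $\ell(x,y)=\min\{(x-y)^2,4\}$, which is symmetric and equals the squared error on all values involved. The hypothesis $\mathbf 2$ shows that $\lambda\le1/2+1/8=5/8$. The hypothesis $\mathbf 3$ has ideal loss $5/2$, and its naive loss tends to $11/8$. Since $5/2>11/8+5/8$, Eq. (1) fails with probability tending to one.

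(b) Take $\ell(x,y)=\mathbb I\{x<y\}$, which satisfies $\ell(x,z)\le\ell(x,y)+\ell(y,z)$. The hypothesis $\mathbf 1$ shows that $\lambda=0$. The hypothesis $\mathbf 2$ has ideal loss $1/2$, and its naive loss tends to $1/8$. Again, Eq. (1) fails with probability tending to one.

(c) Take $\ell(x,y)=\mathbb I\{x\ne y\}$ and $\mathcal H=\{R,\mathbf 2\}$, so that $\lambda=0$. Let $S$ be the indicator of $A$ with probability $7/8$, and the indicator of $B$ otherwise. Independently, let $T$ be either indicator with probability $1/2$. Both matrices have the required means and exactly $M$ ones. With probability $7/16>\delta$, both equal the indicator of $A$. On this event, the divergence and the naive loss of $\mathbf 2$ vanish, while its ideal loss is $1/2$. Thus the guarantee fails for large $N$.

(d) Take $\ell(x,y)=\mathbb I\{x\ne y\}$, $R=\mathbf 0$, $\mathcal H=\{0,1\}^{\mathcal D}$, and $P=Q$. Let $T$ have independent entries, and set $S=T$. Then $\lambda$ and the divergence vanish. The hypothesis $\mathbf 1-S$ has naive loss zero, and its ideal loss tends to $1/2$. Hence the probability that Eq. (3) holds for all $h$ tends to zero. □
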